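# More Steps, More Regret: What a Target Network Costs Langevin Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of Langevin exploration changes when its regression targets come from a target network. Ishfaq et al. (2024a) give an $\tilde O(\sqrt K)$ bound over $K$ episodes for LMC-LSVI, which bootstraps from the value function sampled in the current episode. Their deep agent bootstraps from an older copy. We show that the guarantee does not survive this change. Suppose that $J$ Langevin steps are taken per episode and the copy is refreshed every $C$ episodes. At every temperature, with or without optimistic multi-sampling, some deterministic linear MDP of dimension and horizon $O(\log K)$ forces regret $\tilde\Omega(\min\{K,\sqrt{JCK}\})$. We prove a matching upper bound for one-hot features, a class that contains the hard instances. On this class one step per episode is optimal, while an accurate sampler has nearly linear regret even if its target is only one episode old. Smaller step sizes cannot beat $\sqrt{CK}$, whereas exploration bonuses with the same stale targets achieve $\tilde O(\sqrt K+C)$.

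## 1 Introduction

A reinforcement learning (RL) agent can explore by drawing a plausible Q function and following it for an episode (Osband et al., 2016; 2019). Langevin Monte Carlo (LMC) is an attractive way to make this draw, because it only adds Gaussian noise to gradient descent. It has regret guarantees in bandits (Mazumdar et al., 2020; Xu et al., 2022) and works with deep Q-networks (Dwaracherla and Van Roy, 2020).

Ishfaq et al. (2024a) connected these two lines of work. For linear Markov decision processes (MDPs), they give an $\tilde O(\sqrt K)$ regret bound for their algorithm LMC-LSVI, provided that the chain runs long enough to mix in each episode. Their deep agent takes very few steps per update, a choice they attribute to training time. Later theory takes the same view: the regret bound is that of an exact sampler plus an error that decreases with more steps (Ishfaq et al., 2024b).

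The analyzed and implemented algorithms also differ in another respect. LMC-LSVI fits each stage to the value function just sampled for the next stage. The implementation, like DQN (Mnih et al., 2015), fits to a *target network*, a copy that is refreshed periodically. Stale targets are compatible with $\sqrt K$ regret when exploration comes from bonuses (Zanette and Wainwright, 2022). We ask how much of the Langevin guarantee can be extended to them.

**Main contributions.** We study LMC-LSVI with $J$ steps per episode and a target refreshed every $C$ episodes.

- We prove a regret lower bound of $\tilde\Omega(\min\{K,\sqrt{JCK}\})$ at every temperature. In particular, the tuning of Ishfaq et al. (2024a) has regret $\tilde\Omega(K)$ once the episode index $k$ of the target in their loss is changed to $k-1$.
- We prove a matching upper bound for one-hot features, which include all tabular MDPs. The proof does not require the chain to mix.
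- We deduce that the best regret over step sizes, temperatures, update numbers and numbers of chains is $\tilde\Theta(\sqrt{CK})$ on this class. Bonuses achieve $\tilde O(\sqrt K+C)$, so the multiplicative cost comes from the exploration method.

To our knowledge, these are the first regret bounds for Langevin exploration with a target network.

## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

An episodic MDP has horizon $H$, a finite action set, transition kernels $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$. Its optimal value functions are $Q_h^*$ and $V_h^*$, and all value functions vanish at stage $H+1$. As in Ishfaq et al. (2024a), an adversary chooses the initial state $x_1^k$ of each episode. If the agent plays $\pi^k$ in episode $k$, then

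$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$

**Langevin Monte Carlo.** For a loss $\mathcal L$, a step size $\eta$ and an inverse temperature $\beta$, one LMC step is

$$w\leftarrow w-\eta\nabla\mathcal L(w)+\sqrt{2\eta/\beta}\,G,\qquad G\sim\mathcal N(0,I).$$

We put $\sigma=\beta^{-1/2}$.

## 3 Langevin Monte Carlo with a Target Network

The target is refreshed after episodes $k_b=bC+1$, for $b\ge0$. *Block $b$* consists of the episodes $k_b<k\le k_{b+1}$, and for these we write $\bar k=k_b$. Given features $\phi(x,a)\in\mathbb R^d$, define

$$\mathcal L_h^k(w)=\sum_{i<k}\Big[r_h(x_h^i,a_h^i)+V_{h+1}^{\bar k}(x_{h+1}^i)-\phi(x_h^i,a_h^i)^\top w\Big]^2+\|w\|^2$$

and $\Lambda_h^k=I+\sum_{i<k}\phi(x_h^i,a_h^i)\phi(x_h^i,a_h^i)^\top$. The first episode has no data and needs no target.

> **Algorithm 1: LMC-LSVI with a target network**
>
> Input: step multiplier $\gamma\in(0,1]$, update number $J$, target period $C\le K$, number of chains $M$, inverse temperature $\beta$.
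>
> Set $w_h^m=0$ for $h\in[H]$ and $m\in[M]$. In episode $k=1,\dots,K$:
>
> 1. Apply $J$ LMC steps on $\mathcal L_h^k$ to each $w_h^m$, with independent noise and $\eta=\gamma/(4\lambda_{\max}(\Lambda_h^k))$.
> 2. Let $Q_h^k(x,a)$ be $\max_m\phi(x,a)^\top w_h^m$ truncated to $[0,H-h+1]$. Let $V_h^k(x)=\max_aQ_h^k(x,a)$.
> 3. Act greedily with respect to $Q^k$ for the whole episode. Break ties by a fresh uniformly random ordering of the actions.

LMC-LSVI corresponds to $\gamma=M=1$, with $\bar k$ replaced by $k$ and the stages processed backward. Its update number is $J_k=\lceil2\kappa_k\log(4HKd)\rceil$, where $\kappa_k$ is the condition number of $\Lambda_h^k$. Taking $M>1$ gives its multi-sampling version, which follows Ishfaq et al. (2021).

**Definition 3.1 (One-hot linear MDP).** An MDP is *one-hot linear* if every $\phi(x,a)$ is a standard basis vector, and $r_h(x,a)$ and $\mathbb P_h(\cdot\mid x,a)$ depend only on $h$ and $\phi(x,a)$.

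These are linear MDPs in the sense of Jin et al. (2020), with the usual normalization. We call a stage and feature index $z=(h,i)$ a *cell*, and write $r(z)$ and $P_z$ for its reward and transition law. In $P_zV$, the function $V$ is understood to be at stage $h+1$.

Number the Langevin steps $t=1,\dots,KJ$, so that episode $k$ ends at step $kJ$. For a step $t$ of episode $k$, let $N_t(z)$ be one plus the number of earlier visits to $z$. We call this the *count*. Let $\lambda_t$ be the largest count in the same stage, so that $k/d\le\lambda_t\le k$. Set

$$\alpha_t=\frac{\gamma N_t}{2\lambda_t}\le\frac12,\qquad y_t=\frac1{N_t}\sum_{\text{earlier visits to }z}\big[r(z)+V_{h+1}^{\bar k}(\text{next state})\big].$$

**Proposition 3.2.** The weight of a cell in chain $m$ is $w_t^m=\mu_t+\xi_t^m$, where $\mu_0=\xi_0^m=0$ and

$$\mu_t=(1-\alpha_t)\mu_{t-1}+\alpha_ty_t,\qquad \xi_t^m=(1-\alpha_t)\xi_{t-1}^m+\sigma\sqrt{\frac{\gamma}{2\lambda_t}}\,G_t^m.\tag{1}$$

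This holds because the corresponding coordinate of the gradient is $2N_t(w-y_t)$.

The counts depend on earlier noise, so $\xi_t^m$ need not be Gaussian. We measure its size by the *nominal variance*

$$v_t=(1-\alpha_t)^2v_{t-1}+\alpha_t\sigma^2/N_t,\qquad v_0=0.\tag{2}$$

By induction, $y_t,\mu_t\in[0,H]$ and $v_t\le\sigma^2$.

## 4 Theoretical Analysis

Let $L=\lceil\log K\rceil$. Our main result is the following lower bound.

**Theorem 4.1.** Let $K$ exceed an absolute constant. Take any $\beta>0$, $\gamma\in[1/K,1]$, $C\le K$ and $J,M\le K^2$. There are a deterministic two-action one-hot linear MDP with $H=L$ and $d=L+3$, and a sequence of initial states fixed in advance, on which Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Regret}(K)\ge L^{-27}\min\Big\{K,\sqrt{\max\{1,\gamma J\}\,CK}\Big\}.$$

The construction also covers the original, data-dependent update number.

**Corollary 4.2.** Let $K$ exceed an absolute constant. Take $\gamma=C=1$, $J_k=\lceil2\kappa_k\log(4HKd)\rceil$, $M\le K^2$ and $1\le\sigma\le\sqrt K/L^9$. On an instance of the same kind, $\mathbb E\,\mathrm{Regret}(K)\ge K/L^{25}$.

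This range contains the temperature $\sigma=\tilde\Theta(H\sqrt d)$ of Ishfaq et al. (2024a). The next theorem shows that the dependence on $J$, $C$ and $K$ is sharp.

**Theorem 4.3.** Let $\gamma J\ge1$, $\delta\in(0,1)$ and $\iota=\log(3dHKJ/\delta)$. For suitable absolute constants $c_1,c_2$, set

$$M=\lceil c_1\iota\rceil,\qquad \Gamma=c_2H\sqrt{d\iota},\qquad \sigma=2\Gamma(1+\log K).$$

On every one-hot linear MDP, with adaptively chosen initial states, Algorithm 1 satisfies

$$\mathrm{Regret}(K)=\tilde O\Big(dH^{7/2}\sqrt{\gamma JCK}+d^{3/2}H^6\big(\sqrt K+HC\big)\Big)$$

with probability at least $1-\delta$.

Consider the worst-case expected regret over one-hot linear MDPs with $H=L$ and $d=L+3$. We have $C\le\sqrt{CK}$, and regret never exceeds $HK$. In the parameter range of Theorem 4.1, the best choice of $\beta$ and $M$ therefore gives

$$\tilde\Theta\big(\min\{K,\sqrt{\gamma JCK}\}\big)\qquad\text{whenever }\gamma J\ge1.$$

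Optimizing over $\gamma$ and $J$ as well gives $\tilde\Theta(\sqrt{CK})$, attained at $\gamma=J=1$.

For comparison, a standard argument shows that bonuses pay only additively for the same targets. We use the monotone update of Azar et al. (2017).

**Proposition 4.4.** Set $Q^1(z)=H-h+1$ and $Q^k(z)=\min\{Q^{k-1}(z),\,y+\Gamma/\sqrt N\}$, where $y$ and $N$ are the quantities of Section 3 in episode $k$. On every one-hot linear MDP, the greedy agent has regret $\tilde O(dH^2(\sqrt K+C))$ with probability at least $1-\delta$.

*Table 1: Regret up to polynomial factors in $d$ and $H$. The last four rows concern one-hot features. The lower bounds also apply to general linear MDPs.*

| Exploration | Target | Regret |
|---|---|---|
| LMC-LSVI (Ishfaq et al., 2024a) | current episode | $\tilde O(\sqrt K)$ |
| Same tuning (Corollary 4.2) | previous episode | $\tilde\Omega(K)$ |
| LMC with $J$ steps and $\gamma=1$ | period $C$ | $\tilde\Theta(\min\{K,\sqrt{JCK}\})$ |
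| LMC with the best tuning | period $C$ | $\tilde\Theta(\sqrt{CK})$ |
| Bonuses (Proposition 4.4) | period $C$ | $\tilde O(\sqrt K+C)$ |

**Remark 4.5.** The lower bound uses the adversary's choice of initial states to prepare the replay buffer. Both bounds concern full gradients and a constant temperature. They isolate the target network and make no claim about Adam, neural networks or double Q-learning. We have not optimized the powers of $L$, $d$ and $H$.

## 5 The Hard Instance

The main construction is a *road* with nothing at its end. It is a variant of the chains of Osband et al. (2019) and Janz et al. (2019), with two positive parameters $\Delta$ and $R_H$.

| Feature | State and action | Reward | Next state |
|---|---|---|---|
| go | $(\mathsf{road},\text{continue})$ and $(0,\cdot)$ | $0$ | $\mathsf{road}$ |
| stop | $(\mathsf{road},\text{leave})$ and $(\mathsf{off},\cdot)$ | $\Delta$ if $h<H$; $R_H$ if $h=H$ | $\mathsf{off}$ |
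| $j\in[H-1]$ | $(j,\cdot)$ | $0$ | $j-1$ |
| dummy | $(\mathsf{dummy},\cdot)$ | $0$ | $\mathsf{dummy}$ |

One further feature is never used, so $d=H+3$. Starting in state $h-1$ forces a visit to the go cell of stage $h$. We call the go cell of stage $H$ the *frontier*.

Leaving the road at stage $h$ earns $R_h=R_H+(H-h)\Delta$. The optimal policy leaves at once, and continuing at stage 1 loses at least $\Delta$.

We now give the intuition; the proof is in Appendices B and D. Suppose that the frontier has count $n$ and the other cells on the road are well estimated. The frontier's sample fluctuates on the scale $s\approx\sigma/\sqrt n$. We choose the rewards so that it looks attractive a fraction $p=1/\mathrm{polylog}(K)$ of the time.

Each refresh moves this sample back by one stage. If $n\gtrsim K/(\gamma JC)$, the frontier forgets its value between refreshes, so different stages act on nearly independent samples of the same quantity. The agent enters the road with probability about $p$, but reaches its last stage with probability at most about $p^{H-1}$. It keeps paying for an optimistic estimate that it never tests. The resulting regret is $\tilde\Omega(sK)=\tilde\Omega(\sigma\sqrt{\gamma JCK})$.

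## 6 Conclusion and Future Work

With a target network, the worst-case regret of Langevin exploration on one-hot features grows as the square root of the number of steps between refreshes. Using few steps thus has a statistical justification in addition to a computational one. Three questions remain open here: the rate for general linear features, the rate for identically distributed initial states, and the effect of Polyak-averaged targets.

## Appendix A. Related Work

**Commitment in randomized exploration.** It is known that resampling at every action can prevent deep exploration (Osband et al., 2016; Russo et al., 2018). Janz et al. (2019, Proposition 1) consider independent Q values that are symmetric about a common center at each state. They show that any given sequence of $\ell$ actions then has probability at most $2^{-\ell}$. This is the closest earlier idea to our lower bound, which uses a similar product of probabilities.

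Our setting differs in three ways. Algorithm 1 holds its Q function fixed for the whole episode, and the independence comes from the target network. The loss comes from overestimation, so optimistic multi-sampling does not remove it. Finally, the Langevin dynamics determine which cells decorrelate, and this produces the rate $\sqrt{JCK}$.

**Few Langevin steps.** In multi-armed bandits, a constant number of steps per round can suffice (Mazumdar et al., 2020; Wang et al., 2025). These methods keep a separate chain for each arm and do not bootstrap. Dwaracherla and Van Roy (2020) use a target network and report that more updates per interaction help. They describe refreshing the target after a fixed number of updates, and it is this number that our bounds concern.

**Target networks.** Zanette and Wainwright (2022) combine target networks with bonuses. Weissmann et al. (2026) study how the refresh period affects the sample complexity of Q-learning. Neither considers exploration driven by noise in the updates.

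## Appendix B. Proof of the Lower Bound

Throughout the lower-bound proofs, $K$ is sufficiently large and the parameters are as in Theorem 4.1. Put

$$u=\gamma J\ge1/K,\qquad \tau=uC,\qquad K_0=\lceil K/2\rceil.$$

An *instance* is an MDP and a sequence of initial states of the kind described in that theorem.

### B.1 Supporting Lemmas

The first three lemmas handle extreme tunings. The fourth analyzes the road.

**Lemma B.1 (Long period).** Some instance has expected regret at least $C/2$.

**Lemma B.2 (Low temperature).** If $\sigma^2\min\{1,u\}\le L^{-4}$, some instance has expected regret at least $K/5$.

**Lemma B.3 (Cost of noise).** Some instance has expected regret at least $L^{-6}\min\{K,\sigma\sqrt K\}$.

**Lemma B.4 (Road).** Suppose that $C\le K/L^2$, $\tau\ge L^{18}$ and $L^{-4}\le\sigma^2\le K/L^{18}$. Some instance has expected regret at least $L^{-25}\min\{K,\sigma\sqrt{\tau K}\}$.

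### B.2 Regret Analysis

*Proof of Theorem 4.1.* If $C>K/L^2$, apply Lemma B.1. If $\sigma^2\min\{1,u\}\le L^{-4}$, apply Lemma B.2. Otherwise

$$\sigma^2\ge L^{-4}\qquad\text{and}\qquad\sigma^2\tau\ge L^{-4}\max\{1,u\}C,$$

so it suffices to obtain regret $L^{-25}\min\{K,\sigma\sqrt{\tau K}\}$. Lemma B.4 does this unless $\tau<L^{18}$ or $\sigma^2>K/L^{18}$. In either of those cases,

$$\min\{K,\sigma\sqrt K\}\ge L^{-9}\min\{K,\sigma\sqrt{\tau K}\},$$

and Lemma B.3 applies. ∎

*Proof of Corollary 4.2.* Use the instance of Lemma B.4, constructed in Appendix D.4. Its unused feature gives $\lambda_{\min}(\Lambda_h^k)=1$, and its schedule gives $\kappa_k=\min\{k,K_0+1\}$ at every stage. After the first $K_0$ episodes, $J_k$ is therefore a constant $J\in[K,K^2]$.

The proof of Lemma B.4 uses the updates in those first episodes only through $\mu_t\in[0,H]$, $v_t\le\sigma^2$ and Lemma E.1(i). All three remain true when those episodes have fewer steps. The lemma thus applies with $\tau\ge K$. ∎

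## Appendix C. Proof of the Upper Bounds

### C.1 Supporting Lemmas

Assume the hypotheses of Theorem 4.3, and again put $\tau=\gamma JC$. Define $Q_t,V_t$ from the weights after step $t$, so that $Q^k=Q_{kJ}$. A step $t>J$ uses the target $V_{\bar t}$, where $\bar t=\bar kJ\in[t-JC,t-1]$. For a cell and a chain, let

$$S_t=\sum_{i\le t}\sigma\sqrt{\gamma/(2\lambda_i)}\,G_i$$

be the total injected noise.

**Lemma C.1 (Good event).** With probability at least $1-\delta/2$, the following hold for all cells, chains and steps.

1. $\max_m\xi_t^m\ge\sqrt{v_t}$ and $|\xi_t^m|\le c\sigma\sqrt\iota$.
2. If $t'<t$ and step $t'$ is in episode $k'$, then $|S_t-S_{t'}|\le c\sigma\sqrt{\iota\gamma d(t-t')/k'}$.
3. For $t>J$, we have $y_t=r(z)+P_zV_{\bar t}+e_t$ with $|e_t|\le\Gamma/\sqrt{N_t}$.

**Lemma C.2 (Optimism).** On the good event, $Q_t\ge Q^*$ for all $t\ge J$.

Let $\varrho=1+1/H$. An *epoch* is a maximal interval of episodes on which $\lfloor\log_2k\rfloor$ and all the numbers $\lfloor\log_\varrho N(z)\rfloor$ are constant. There are $\chi=\tilde O(dH^2)$ epochs.

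**Lemma C.3 (Bellman error).** Suppose that episode $k$ is the $j$-th of its epoch and $j\ge3HC$. On the good event, every cell $z$ with current count $N$ satisfies

$$Q^k(z)-r(z)-P_zV^k\le cH\sigma\sqrt\iota\left[\sqrt{\frac dN}+\sqrt{\frac{dH\tau}k}+\frac Hj\Big(\frac kN+HC\Big)\right].$$

### C.2 Regret Analysis

*Proof of Theorem 4.3.* Let $E_{k,h}\le H$ be the left side of Lemma C.3 for the cell visited at stage $h$ of episode $k$. By optimism, the regret is at most $\sum_k(V_1^k-V_1^{\pi^k})(x_1^k)$. Expanding along the trajectories, as in Jin et al. (2020), writes this as $\sum_{k,h}E_{k,h}$ plus $KH$ martingale differences bounded by $2H$. By Azuma's inequality, except with additional probability $\delta/2$,

$$\mathrm{Regret}(K)\le\sum_{k,h}E_{k,h}+cH\sqrt{HK\iota}.\tag{3}$$

Episodes with $j<3HC$ contribute at most $3H^3C\chi$. Visits with $N\le\sqrt K$ contribute at most $dH^2\sqrt K$. For the remaining visits, use Lemma C.3 together with $k/N\le\sqrt K$ and

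$$\sum_{k,h}N^{-1/2}\le2H\sqrt{dK},\qquad\sum_kk^{-1/2}\le2\sqrt K,\qquad\sum_k\frac1j\le\chi(1+\log K).$$

Their contribution is

$$\tilde O\Big(H^2\sigma\big[d\sqrt K+\sqrt{dH\tau K}+H\chi(\sqrt K+HC)\big]\Big).$$

Substituting $\sigma=\tilde O(H\sqrt d)$ and $\chi=\tilde O(dH^2)$ proves the theorem. ∎

*Proof of Proposition 4.4.* The proof of Lemma C.1(3) is uniform over Q functions, so it applies to this agent. Induction then gives $Q^k\ge Q^*$, and (3) holds. Since $Q^k$ decreases in $k$, for $k\ge2$,

$$E_{k,h}\le\frac{2\Gamma}{\sqrt N}+\sum_{z'\text{ in stage }h+1}\big[Q^{\bar k}(z')-Q^k(z')\big].$$

Summing over $k$ counts each decrement of a cell at most $C$ times. Each of the $dH$ cells decreases by at most $H$ in total. The first episode contributes at most $H^2$. Thus $\sum E_{k,h}\le H^2+4\Gamma H\sqrt{dK}+dH^2C$. ∎

## Appendix D. Proof of Supporting Lemmas

The first three constructions use one or two stages. To obtain horizon $H$, place them in the last stages. Carry each initial state there along its own corridor, with its own feature and zero rewards. This does not affect the updates in the last stages. To *force* a feature means to use a state in which both actions have that feature.

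### D.1 Proof of Lemma B.1

At stage $H-1$, two actions with distinct features pay zero and lead to different states. At stage $H$, one of these states pays $1$ and the other pays $0$. Consider both assignments of these rewards.

During the first $C$ episodes the only target used is $V^1$, which was computed without data. The choices at stage $H-1$ therefore have the same law under both assignments. The two expected regrets over these episodes sum to $C$. ∎

### D.2 Proof of Lemma B.2

Take two arms with rewards $1/2$ and $1$. Force the worse arm for $K_0$ episodes, and then offer both.

The worse arm always has the largest count. Hence its rate is $\alpha_t=\gamma/2$, and $\lambda_t\ge k/2$. From episode 2 onward it has $y_t\ge1/4$. At every decision after episode $K_0$, it therefore satisfies

$$\mu_t\ge\tfrac14\big(1-e^{-uK_0/2}\big)\ge\tfrac1{20}.$$

For both arms, (2) gives $v_t\le\sigma^2\min\{1,u\sum_{k\le K}1/k\}\le2L^{-3}$. By Lemma E.1(i) with $l=L$, all noise terms are smaller than $1/40$ in absolute value with probability at least $1-1/K$.

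The better arm has $\mu_t=0$ until it is tried, so on this event it is never tried. The regret is then $\lfloor K/2\rfloor/2$. ∎

### D.3 Proof of Lemma B.3

Take two arms with rewards either $(\Delta,0)$ or $(0,\Delta)$, together with a dummy feature and an idle feature. Let $n=\lfloor K/8\rfloor$. Force the dummy $K_0$ times, each arm $n-1$ times, and the idle feature $n$ times. Then offer both arms for $\lfloor n/L^3\rfloor$ episodes, and stay idle afterward.

After episode $K_0$, we have $\lambda_t=K_0+1$. For each arm, define $\bar\xi_t^m,\bar v_t$ by (1) and (2), with its count frozen once it reaches $n$. These processes have deterministic coefficients and do not depend on the rewards. The $\bar\xi_t^m$ are Gaussian with variance $\bar v_t$, and are independent across arms and chains. Their final rate is $\alpha=\gamma n/(2K_0+2)\ge\gamma/20$.

Let $I$ consist of the steps of the choice phase and the step just before it. The idle phase gives

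$$\bar v_t\ge\frac{\sigma^2}{2n}\big(1-e^{-2\alpha nJ}\big)\ge\frac{c_3\sigma^2}K\qquad(t\in I)$$

for an absolute constant $c_3>0$, because $uK\ge1$.

We also have $\bar v_i\le2\bar v_t$ for $i\le t$ in $I$. If $\alpha nJ\le L^2$, this follows from $\bar v_t\ge(1-\alpha)^{2(t-i)}\bar v_i\ge(1-2/L)\bar v_i$. Otherwise, both variances are within $\sigma^2e^{-2L^2}$ of the stationary variance, which is at least $\sigma^2/(2n)$.

With probability at least $1-1/K$, all $|\bar\xi_t^m|\le L\sqrt{\bar v_t}$. On this event, Lemma E.2 with $\theta=L^{-3}$ gives

$$|\xi_t^m-\bar\xi_t^m|\le2\sqrt{\bar v_t}/L^2\qquad(t\in I)$$

under both reward vectors. Choose $\Delta=\min\{1,L^{-2}\sigma\sqrt{c_3/K}\}$, and note that $\mu_t\in[0,\Delta]$.

Fix a choice episode. Let $X_1,X_2$ be the values of $\max_m\bar\xi_t^m$ for the two arms at its last step. Let $\bar v$ be the larger of the two arms' values of $\bar v_t$. Under either reward vector, the untruncated Q value of arm $i$ is within $3\sqrt{\bar v}/L^2$ of $X_i$.

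By independence and Lemma E.3(ii), the preceding event and the inequality $|X_1-X_2|>6\sqrt{\bar v}/L^2$ hold together with probability at least $1-1/K-12(L+1)/L^2\ge1/2$. In that case the same arm is greedy under both reward vectors. It is suboptimal under one of them, and it is chosen there with probability at least $1/2$.

The two expected regrets thus sum to at least $\lfloor n/L^3\rfloor\Delta/4$, which proves the lemma. ∎

### D.4 Proof of Lemma B.4

**Parameters.** Let $\psi(x)$ be the probability that the maximum of $M$ independent standard normals is at least $x$. Set

$$n=\big\lceil L^4\max\{K/\tau,\sigma^2\}\big\rceil,\qquad n_1=L^{12}n,\qquad\alpha=\frac{\gamma n}{2(K_0+1)},\qquad s^2=\frac{\sigma^2}{n(2-\alpha)},$$

$$p=L^{-20},\qquad\zeta=\psi^{-1}(p),\qquad\varepsilon=s/L^4,\qquad\Delta=s/L^2,\qquad R_H=s\zeta+2\varepsilon.$$

The hypotheses imply

$$n\le\frac{2K}{L^{14}},\qquad\frac{\min\{1,\sigma\sqrt{\tau/K}\}}{2L^2}\le\frac\sigma{\sqrt{2n}}\le s\le L^{-2},\qquad(1-\alpha)^{JC/2}\le e^{-L^2}.\tag{4}$$

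Also $0\le\zeta\le\sqrt{2\log(M/p)}=O(\sqrt L)$. Hence $R_H+H\Delta\le1$, and Lemma E.3(i) gives

$$\psi(\zeta+2/L)\ge p/2.\tag{5}$$

**Initial states.** Call an episode $k$ of block $b$ *late* if $k-k_b\ge C/2$. In particular, the last episode of each block is late. Use the road of Section 5 with four phases.

1. Start $K_0$ times from $\mathsf{dummy}$. From then on, $\lambda_t=K_0+1$ at every stage.
2. Start $n-1$ times from state $H-1$, giving the frontier count $n$. Then start $n_1+C$ times from $\mathsf{off}$.
3. For each $h<H$, start $n_1$ times from state $h-1$.
4. Let $b_0$ be the first block that begins after phase 3. Start from $\mathsf{road}$ in the late episodes of blocks $b\ge b_0+H$, and from $\mathsf{off}$ otherwise.

Phases 2 and 3 and the wait for block $b_0+H$ take $O(K/L)$ episodes. At least $K/5$ episodes therefore start from $\mathsf{road}$.

**A reference process.** The frontier has $y_t=0$, so its weights are $\xi_t^m$. From the end of phase 1, let

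$$\bar\xi_t^m=(1-\alpha)\bar\xi_{t-1}^m+\sigma\sqrt{\alpha/n}\,G_t^m,$$

using the frontier's noise and independent $\mathcal N(0,s^2)$ initial values. These are independent stationary Gaussian processes. With $\rho=(1-\alpha)^{JC}$, define for $b>b_0$

$$Z_b=\max_m\frac{\bar\xi^m_{k_bJ}-\rho\,\bar\xi^m_{k_{b-1}J}}{s\sqrt{1-\rho^2}}.$$

The variable $Z_b$ depends only on the noise of block $b-1$. Thus the $Z_b$ are independent, and each has tail function $\psi$. Consider three events.

- $\mathcal G$: all cells satisfy $|\xi_t^m|\le L\sqrt{v_t}$, and $|\bar\xi_t^m|\le Ls$, for all $t,m$. Lemma E.1(i) and a Gaussian union bound give $\mathbb P(\mathcal G^c)\le2/K$.
- $\mathcal A$: at most $n/L^6$ episodes $k$ of phase 3 have $\max_m\bar\xi_{kJ}^m\ge s\zeta$. The expected number is at most $Hn_1p=n/L^7$, so $\mathbb P(\mathcal A)\ge1/2$. This event is independent of the $Z_b$.
- $\mathcal B$: no $H-1$ consecutive $Z_b$ are all at least $\zeta$. We have $\mathbb P(\mathcal B^c)\le Kp^{H-1}\le1/K$.

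Steps 1 to 3 below take place on $\mathcal G\cap\mathcal A\cap\mathcal B$.

**Step 1: well-visited cells follow their targets.** Transitions are deterministic, so $y_t=(1-1/N_t)y^\circ$, where $y^\circ=r(z)+V^{\bar k}(\text{successor of }z)$. Suppose that a cell has had count at least $n_1$ and constant $y^\circ$ for the last $\lceil JC/2\rceil$ steps. By (1), (2) and (4),

$$|w_t^m-y^\circ|\le He^{-L^2}+\frac H{n_1}+L\sigma\big(e^{-L^2/2}+n_1^{-1/2}\big)\le\varepsilon.\tag{6}$$

For the last inequality, $L\sigma/\sqrt{n_1}\le\sqrt2s/L^5$. The bound $\sigma\ge L^{-2}$ gives $H/n_1\le\sqrt2s/L^9$. The exponential terms are negligible because $s\ge\max\{\sigma,L^{-2}\}/\sqrt{2K}$. Truncation cannot increase the error, since $y^\circ\in[0,H-h+1]$.

Inequality (6) applies to the last stop cell throughout phases 3 and 4. In late episodes of blocks $b\ge b_0$, it applies to every stop and go cell except the frontier.

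Let $Y_b$ be the frontier's Q value in episode $k_b$. We claim that, for late $k$ in a block $b\ge b_0+H-h$,

$$\begin{aligned}|Q_h^k(\text{stop})-R_h|&\le(H-h+1)\varepsilon,\\ \big|Q_h^k(\text{go})-\max\{R_{h+1},Y_{b-H+h+1}\}\big|&\le(H-h+1)\varepsilon\qquad(h<H).\end{aligned}\tag{7}$$

This follows from (6) by backward induction on $h$. For $h<H$, the stop cell has $y^\circ=\Delta+Q_{h+1}^{k_b}(\text{stop})$. The go cell has $y^\circ=\max\{Q_{h+1}^{k_b}(\text{stop}),Q_{h+1}^{k_b}(\text{go})\}$. Episode $k_b$ is late in block $b-1$, so the induction hypothesis applies to it. Finally, $R_h$ decreases in $h$, so only $R_{h+1}$ remains in the maximum.

Since $H\varepsilon\le\Delta/4$, (7) has two consequences for an episode of block $b$ that starts from $\mathsf{road}$:

$$\text{the agent continues at stage }h<H\ \Longrightarrow\ Y_{b-H+h+1}\ge R_H,\tag{8}$$

$$Y_{b-H+2}\ge R_H+H\Delta\ \Longrightarrow\ \text{the agent continues at stage }1.\tag{9}$$

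**Step 2: the frontier is almost never visited.** We show by induction over episodes that its count stays at most $(1+L^{-6})n$. Assume this up to the current episode. Lemma E.2, the wait in phase 2 and (4) show that, from phase 3 onward,

$$|\xi_t^m-\bar\xi_t^m|\le2L\sigma e^{-L^2}+s/L^5\le\varepsilon.\tag{10}$$

The definition of $Z_b$ gives $|\max_m\bar\xi^m_{k_bJ}-sZ_b|\le3\rho Ls\le\varepsilon$. Hence, for the refreshes so far with $b>b_0$,

$$\big|\max_m\xi^m_{k_bJ}-sZ_b\big|\le2\varepsilon.\tag{11}$$

A frontier visit in phase 3 requires its Q value to be at least that of the last stop cell. By (6), this is at least $R_H-\varepsilon>0$. By (10), such a visit requires $\max_m\bar\xi^m_{kJ}\ge s\zeta$. On $\mathcal A$ there are at most $n/L^6$ of these visits.

A frontier visit in phase 4 requires continuing at stages $1,\dots,H-1$. By (8) and (11), it requires $Z_{b-H+2},\dots,Z_b\ge\zeta$. This is excluded on $\mathcal B$. The count bound therefore holds in the next episode as well.

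**Step 3: the agent keeps entering the road.** If $Z_{b-H+2}\ge\zeta+2/L$, then (11) gives

$$Y_{b-H+2}\ge\min\{1,\ R_H+2s/L-4\varepsilon\}\ge R_H+H\Delta.$$

By (9), every episode of block $b$ that starts from $\mathsf{road}$ then loses at least $\Delta$.

Using (5) and the independence of $\mathcal A$ from the $Z_b$, we conclude that

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac K5\,\Delta\Big(\frac p4-\frac3K\Big)\ge\frac{sK}{40L^{22}}.$$

The lower bound on $s$ in (4) finishes the proof. ∎

### D.5 Proof of Lemma C.1

Part 1 follows from Lemma E.1 and $v_t\le\sigma^2$.

For part 2, each increment of $S$ after step $t'$ is conditionally centered Gaussian with variance at most $\sigma^2\gamma d/(2k')$. Apply the sub-Gaussian martingale bound, and take a union bound over cells, chains and pairs of steps.

For part 3, every target has the form $V_q(x)=\max_a\phi(x,a)^\top q$ with $q\in[0,H]^d$. The map $q\mapsto V_q$ is 1-Lipschitz in the supremum norm. The successors observed at a cell can be taken from an i.i.d. sequence with law $P_z$. Apply Hoeffding's inequality to every cell, every sample size below $K$, and every $q$ in a grid of mesh $1/K$. The grid has $(HK+1)^d$ points. Uniformly in $q$, the centered sum over $N-1$ visits is then at most $cH\sqrt{Nd\iota}$ in absolute value. Dividing by $N$ and adding the ridge bias, which is at most $H/N$, proves the claim. ∎

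### D.6 Proof of Lemma C.2

In the first episode, $\alpha_t=\gamma/2$. Hence $v_J\ge\frac{\sigma^2}2(1-e^{-\gamma J})\ge\sigma^2/4$. Counts never decrease, so (2) gives by induction

$$v_t\ge\frac{\sigma^2}{4N_t}\qquad(t\ge J).\tag{12}$$

Fix $t\ge J$ and assume optimism at the steps $J,\dots,t-1$. Put $\Pi_i=\prod_{i<i'\le t}(1-\alpha_{i'})$ for $J\le i\le t$, and set $\Pi_{J-1}=0$. For $J<i\le t$, Lemma C.1(3) gives $y_i\ge Q^*(z)-\Gamma/\sqrt{N_i}$. Also $\mu_J=0\ge Q^*(z)-\Gamma$ and $N_J=1$. Therefore

$$Q^*(z)-\mu_t\le\Gamma\sum_{i=J}^t(\Pi_i-\Pi_{i-1})N_i^{-1/2}.$$

Let $x=2\sqrt{v_t}/\sigma\ge K^{-1/2}$. From $v_t\ge\Pi_i^2v_i$ and (12), we obtain $N_i^{-1/2}\le\min\{1,x/\Pi_i\}$. It follows that

$$Q^*(z)-\mu_t\le\Gamma\int_0^1\min\{1,x/q\}\,dq\le\Gamma x(1+\log K)=\sqrt{v_t}.$$

Lemma C.1(1) now gives $\max_mw_t^m\ge Q^*(z)$. Truncation preserves this inequality. ∎

### D.7 Proof of Lemma C.3

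We first bound how fast the sampled value functions move. A *modulus* for a sequence $f$ on an interval is a nonnegative, nondecreasing, concave function $\omega$ such that $|f_t-f_{t'}|\le\omega(|t-t'|)$ on that interval.

**Setup.** Put $t_1=kJ$ and $W=\lfloor jJ/(2H+1)\rfloor$, so that $W\ge JC$ and $W\ge jJ/(6H)$. Define

$$I_h=[t_1-2(h-1)W,\ t_1],\qquad I_h'=[t_1-(2h-1)W,\ t_1].$$

For $h\le H$, the interval $I_h'$ and the step preceding it lie in the current epoch. If $t\in I_h'$, then $\bar t\in I_{h+1}$.

Every episode of the epoch has index at least $k/2$. For sufficiently large $c$, put

$$\nu=c\sigma\sqrt{\iota\gamma d/k},\qquad U=c\sigma\sqrt\iota,\qquad F(\ell)=4\nu\sqrt\ell+U\ell/W.$$

Then $S$ has modulus $\nu\sqrt\ell$ on the epoch, and $H+|\xi_t^m|\le U$.

**A modulus for the value functions.** We claim that the stage-$h$ value function has modulus $\omega_h$ on $I_h$, uniformly over states, where

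$$\omega_{H+1}=0,\qquad\omega_h(\ell)=\omega_{h+1}(\varrho\ell+JC)+F(\ell).\tag{13}$$

Assume this for stage $h+1$. Fix a cell $z$ of stage $h$ and a chain. Let $\alpha$ be the smallest rate of this cell in the epoch up to step $t_1$. Both $N_t$ and $\lambda_t$ are nondecreasing and grow by a factor of at most $\varrho$ in the epoch. Hence

$$\alpha\le\alpha_t\le\varrho\alpha,\qquad 1/\alpha\le4k/(\gamma N).$$

On $I_h'$, (1) can be written as

$$w_t-S_t=(1-\alpha_t)(w_{t-1}-S_{t-1})+\alpha_t(f_t+e_t),\qquad f_t=r(z)+P_zV_{\bar t}-S_{t-1}.$$

The sequence $f$ has modulus $\omega_{h+1}(\ell+JC)+\nu\sqrt\ell$ there.

Let $t_0$ be the left endpoint of $I_h'$. Let $g$ and $\hat e$ be the moving averages of $f$ and $e$ with rates $\alpha_t$, started from $g_{t_0}=f_{t_0}$ and $\hat e_{t_0}=0$. Then

$$w_t=S_t+g_t+\hat e_t+D\,\Pi_t,\qquad\Pi_t=\prod_{t_0<i\le t}(1-\alpha_i),\tag{14}$$

where $D=(1-\alpha_{t_0})w_{t_0-1}+\alpha_{t_0}y_{t_0}-r(z)-P_zV_{\bar t_0}$ satisfies $|D|\le U$.

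Over $\ell$ steps within $I_h$, the four terms of (14) change as follows.

- $S$ changes by at most $\nu\sqrt\ell$.
- By Lemma E.4, $g$ changes by at most $\omega_{h+1}(\varrho\ell+JC)+\nu\sqrt{\varrho\ell}$.
- Let $N_0$ be the count at the start of the epoch. Then $|e_t|,|\hat e_t|\le\Gamma/\sqrt{N_0}$ and $\alpha_t\le2\gamma dN_0/k$. So $\hat e$ changes by at most
$$\frac{2\Gamma}{\sqrt{N_0}}\min\{1,\ 2\gamma dN_0\ell/k\}\le2\Gamma\sqrt{2\gamma d\ell/k}\le\nu\sqrt\ell.$$
- On $I_h$ we have $\Pi_t\le e^{-\alpha W}$. Each step therefore changes $\Pi_t$ by at most $2\alpha e^{-\alpha W}\le1/W$, and $D\Pi_t$ changes by at most $U\ell/W$.

These bounds sum to at most $\omega_h(\ell)$. Maxima and truncation are 1-Lipschitz in the supremum norm, so the claim follows. Since $\varrho^H<3$, unrolling (13) gives

$$\omega_h(\ell)\le3H\,F(\ell+HJC).$$

**The Bellman error.** At $t=t_1$, (14) gives

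$$w_t-r(z)-P_zV_t=(g_t-f_t)+(S_t-S_{t-1})+P_z(V_{\bar t}-V_t)+\hat e_t+D\Pi_t.$$

By Lemma E.4 and the preceding bounds, its absolute value is at most

$$\omega_{h+1}(1/\alpha+JC)+\frac\nu{\sqrt\alpha}+\nu+\omega_{h+1}(JC)+\frac{2\Gamma}{\sqrt N}+\frac U{\alpha W}\ \le\ cH\,F(1/\alpha+HJC)+\frac{2\Gamma}{\sqrt N}.$$

This holds for every chain. It survives truncation because $r(z)+P_zV_t\in[0,H-h+1]$. Substituting the bounds on $1/\alpha$ and $W$, and using $\gamma J\ge1$, proves the lemma. ∎

## Appendix E. Auxiliary Lemmas

The first lemma handles adaptivity by representing the noise through Brownian motions. Janz et al. (2026) use this idea for ensemble sampling.

**Lemma E.1.** Run Algorithm 1 on any one-hot linear MDP, and let $l>0$.

(i) With probability at least $1-6dHKJMe^{-l^2/4}$, all cells, chains and steps satisfy $|\xi_t^m|\le l\sqrt{v_t}$.

(ii) With probability at least $1-3dHKJe^{-cM}$, all cells and steps satisfy $\max_m\xi_t^m\ge\sqrt{v_t}$.

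*Proof.* For a cell, put $\Pi_t=\prod_{i\le t}(1-\alpha_i)$ and $A_t=v_t/\Pi_t^2$. The increment $A_t-A_{t-1}=\sigma^2\gamma/(2\lambda_t\Pi_t^2)$ is known before step $t$ and is the same for all chains.

Give each cell and chain an independent Brownian motion $B^m$, and generate its noise as

$$G_t^m=\frac{B^m(A_t)-B^m(A_{t-1})}{\sqrt{A_t-A_{t-1}}}.$$

By induction, conditionally on the history, the unused parts of these paths are independent Brownian motions. The construction therefore has the correct law, and

$$\xi_t^m/\sqrt{v_t}=B^m(A_t)/\sqrt{A_t}.$$

Let $A=\sigma^2\gamma/2$. Since $\lambda_1=1$ and $\Pi_t\ge2^{-t}$, all $A_t$ with $t\ge1$ lie in $[A,8^{KJ}A]$. Cover this range by $3KJ$ intervals of the form $[x,2x]$.

On each interval, the reflection principle bounds the probability that $|B^m(y)|>l\sqrt y$ somewhere by $2e^{-l^2/4}$. By scaling, the probability that $B^m(y)\ge\sqrt y$ throughout the interval is a positive absolute constant. Independence across chains and union bounds prove both claims. ∎

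**Lemma E.2.** Suppose that at the steps $t_0<i\le t$, a cell has $\lambda_i=\lambda$ and $n\le N_i\le(1+\theta)n$. Let $\bar\xi$ follow (1) with the same noise and the constant rate $\alpha=\gamma n/(2\lambda)$. Then

$$|\xi_t-\bar\xi_t|\le(1-\alpha)^{t-t_0}|\xi_{t_0}-\bar\xi_{t_0}|+\theta\max_{t_0\le i<t}|\bar\xi_i|.$$

*Proof.* The injected noise cancels in the difference $D_i=\xi_i-\bar\xi_i$, giving

$$D_i=(1-\alpha_i)D_{i-1}-(\alpha_i-\alpha)\bar\xi_{i-1}.$$

Iterate, using $0\le\alpha_i-\alpha\le\theta\alpha_i$. ∎

**Lemma E.3.** Let $\psi$ be the tail function of the maximum of $M$ independent standard normals.

(i) If $0\le x\le x'$, then $\psi(x')\ge\psi(x)e^{-(x'-x)(x'+1)}$.

(ii) The density of the maximum at $x$ is at most $\max\{x,0\}+1$.

*Proof.* Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. The Mills ratio bound gives $\varphi(x)/\bar\Phi(x)\le\max\{x,0\}+1$.

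The function $q\mapsto1-(1-q)^M$ is concave and vanishes at zero. Hence $\psi(x')/\psi(x)\ge\bar\Phi(x')/\bar\Phi(x)$, and integrating the Mills ratio bound proves (i). For (ii), the density is $M\varphi(1-\bar\Phi)^{M-1}$, and $Mq(1-q)^{M-1}\le1$ for $q\in[0,1]$. ∎

**Lemma E.4.** Let $f$ have modulus $\omega$ on $[t_0,t_1]$. Let $\alpha_t\in[\alpha,\varrho\alpha]\cap(0,1]$, and define

$$g_{t_0}=f_{t_0},\qquad g_t=(1-\alpha_t)g_{t-1}+\alpha_tf_t.$$

Then $|g_t-f_t|\le\omega(1/\alpha)$ and $|g_t-g_{t'}|\le\omega(\varrho|t-t'|)$.

*Proof.* Regard the sequences as fixed. Mark $t_0$, and mark each later step $t$ independently with probability $\alpha_t$. Let $T_t$ be the last mark at or before $t$. Then $g_t=\mathbb Ef_{T_t}$, and $T_t$ is nondecreasing in $t$.

The mean lag $\ell_t=t-\mathbb ET_t$ satisfies $\ell_t=(1-\alpha_t)(\ell_{t-1}+1)$. By induction, $\ell_t+1\le1/\alpha$. Consequently,

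$$\mathbb E(T_t-T_{t-1})=\alpha_t(\ell_{t-1}+1)\le\varrho.$$

Both conclusions follow from Jensen's inequality applied to $\omega$. ∎
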